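\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\U}{\mathbb{U}_n(\mathbb{C})}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Logarithmic and high rate bounds for the diversity product of unitary space time codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,\delta)$ be the largest size of a code in $\U$ with diversity product at least $\delta$. The bound $A(n,1/\sqrt2)\le 4n$ of Creignou and Diet is replaced by $8.52\log_2(2n)$, which for large $n$ is sharp within a factor $1.26$. When the rate tends to zero and the size grows faster than $\log n$, the gap between the optimal diversity product and $1/\sqrt2$ is found up to a constant factor. For large $n$ and all $\delta\le1/8$ we prove $A(n,\delta)\le(0.392/\delta)^{n^2}$, whereas no bound on the diversity sum can give a constant below $0.642$.
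\end{abstract}

\section{Introduction}

A transmitter with $n$ antennas can use a fading channel unknown to the receiver by sending unitary matrices \cite{HM}. A unitary space time code is a finite set $\V\subset\U$. We write $N$ for its size and $R=\frac1n\log_2N$ for its rate. Its diversity sum and diversity product are
\[
\Sigma\V=\frac1{2\sqrt n}\min_{x\ne y\in\V}\|x-y\|,\qquad
\Pi\V=\frac12\min_{x\ne y\in\V}|\det(x-y)|^{1/n},
\]
where the norm is the Frobenius norm. The product governs the error probability at high signal to noise ratio. We study the largest size $A(n,\delta)$ of a code with $\Pi\V\ge\delta$. Logarithms without a subscript are natural.

Most upper bounds come from the inequality $\Pi\V\le\Sigma\V$ and a packing argument \cite{LX,HR,WPCT}. Creignou and Diet \cite{CD} treated the product directly by Delsarte's linear programming method. With $p=2\delta^2$, their Theorem 4.2 gives
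\begin{equation}\label{old}
A(n,\delta)\le\frac p{p-1},\qquad
A(n,\delta)\le\frac{2p}{p-1+\frac1{2n}}\quad(n\ge3)
\end{equation}
when the denominators are positive, and a third bound for $n=2$. We know of no later improvement of \eqref{old} for general $n$. For large $n$ we improve this theorem in two ranges.

The first range is near $\delta=1/\sqrt2$. We replace the term $1/(2n)$ in \eqref{old} by a term of order $1/\log n$, and we show that this order is correct. In particular, the bound $4n$ at $\delta=1/\sqrt2$ becomes
\[
(6.77-o(1))\log_2n\le A(n,1/\sqrt2)\le8.52\log_2(2n).
\]
For even $n$, no choice of function in the linear program of \cite{CD} gives less than $2n$ here. If $R\to0$ and $N/\log n\to\infty$, the optimal codes satisfy
\[
\frac{1-\log2-o(1)}{2\log_2(1/R)}\le1-2(\Pi\V)^2\le\frac{1/2+o(1)}{2\log_2(1/R)}.
\]
The constant $1/2$ is exact among antipodal codes, those with $\V=-\V$.

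The second range is $\delta\le1/2$, where \eqref{old} does not apply. We prove $A(n,\delta)\le e^{O(n\log n)}(2\delta)^{-n^2}$, and then sharpen the exponent as $n\to\infty$. For every fixed $\delta\le 1/2$, the result is smaller by a factor at least $e^{(1/4-o(1))n^2}$ than the size of some codes with diversity \emph{sum} at least $\delta$. It therefore improves every bound that passes through $\Pi\V\le\Sigma\V$.

The first range rests on the fact that many almost anticommuting matrices need a large dimension. Estimates of this kind appear in \cite{OV,Sl,RV,PR}, but they lose a power of $\log n$; the gap in \cite{PR}, for instance, has order $(\log n)^{-4}$. We prove the form that we need, including its dependence on the rate. The use of entropy to bound a dimension follows \cite{Na,OV}, and the use of Hermitian dilations follows \cite{PR}. In the second range we adapt the eigenvalue method and the change of scale of Kabatiansky and Levenshtein \cite{KL}; see \cite{Ba} for the eigenvalue method on Grassmannians.

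Section 2 recalls the linear programming method, and Section 3 develops three tools for the diversity product. Sections 4 and 5 treat the two ranges. Section 6 gives numerical comparisons.

\section{The linear programming method on the unitary group}

Let $z_j=e^{\ii\theta_j}$, $1\le j\le n$, be the eigenvalues of $U=xy^{-1}$. The numbers $2(\Sigma\V)^2$ and $2(\Pi\V)^2$ are the minima, over distinct $x,y\in\V$, of
\[
1-\frac1n\sum_j\cos\theta_j\qquad\text{and}\qquad\prod_j(1-\cos\theta_j)^{1/n}.
\]
Put $S(\delta)=\{U:|\det(I-U)|\ge(2\delta)^n\}$. Integrals on $\U$ use the Haar probability measure, for which the eigenvalues have density proportional to $\prod_{i<j}|z_i-z_j|^2$.

The irreducible characters are indexed by sets of integers $l=\{l_1<\dots<l_n\}$. The highest weight has entries $l_i-i+1$, and Weyl's formulas are
\begin{equation}\label{weyl}
\chi_l(U)=\frac{\det(z_j^{l_i})}{\det(z_j^{i-1})},\qquad
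\chi_l(I)=\prod_{i<j}\frac{l_j-l_i}{j-i}.
\end{equation}
We say that $P=\sum c_l\chi_l$ has \emph{positive type} if all $c_l\ge0$ and $\sum c_l\chi_l(I)<\infty$. Products and complex conjugates of such functions have positive type.

\begin{theorem}[\cite{De,CD}]\label{LP}
If $P$ has positive type, $\int P>0$, and $\Re P\le0$ on $S(\delta)$, then $A(n,\delta)\le P(I)/\int P$.
\end{theorem}

\begin{proof}
The kernels $\chi_l(xy^{-1})$ are positive semidefinite. Hence
\[
N^2\int P\le\sum_{x,y\in\V}\Re P(xy^{-1})\le NP(I).\qedhere
\]
\end{proof}

We use the eigenvalue method in the following form.

\begin{proposition}\label{spectral}
Let $\phi$ be real and of positive type, with $\phi\le t$ on $S(\delta)$ for some $t\ge0$. Let $F$ be a linear combination of the characters $\chi_l$ with $l$ in a finite set $\Lambda$. If $\int|F|^2=1$ and $\int\phi|F|^2\ge t+1$, then
\[
A(n,\delta)\le\phi(I)\sum_{l\in\Lambda}\chi_l(I)^2.
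\]
\end{proposition}

\begin{proof}
The matrix $(\int\phi\chi_l\overline{\chi_{l'}})_{l,l'\in\Lambda}$ is symmetric with nonnegative entries. Its largest eigenvalue $\mu$ is at least $t+1$ and has a nonnegative unit eigenvector $(g_l)$. Put $G=\sum g_l\chi_l$. The coefficients of $\phi G-\mu G$ vanish on $\Lambda$ and are nonnegative elsewhere. Thus
\[
P=(\phi-t)|G|^2=(\phi G-\mu G)\overline G+(\mu-t)|G|^2
\]
has positive type, and $\int P\ge1$. Apply Theorem \ref{LP} and the inequality $G(I)^2\le\sum_\Lambda\chi_l(I)^2$.
\end{proof}

\section{The case of the diversity product}

The first tool is a function of positive type that is controlled by the determinant.

\begin{lemma}\label{kernel}
For $0<r<1$, the function $\phi_r(U)=|\det(I-rU)|^{-2}$ has positive type. Moreover $\int\phi_r=(1-r^2)^{-1}$, and $\phi_r\le r^{-n}(2\delta)^{-2n}$ on $S(\delta)$.
\end{lemma}

\begin{proof}
We have $\det(I-rU)^{-1}=\sum_{k\ge0}r^kh_k(U)$, where $h_k$ is the irreducible character of the $k$th symmetric power. This gives the first two claims. The third follows from $|1-rz|^2=(1-r)^2+r|1-z|^2$ for $|z|=1$.
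\end{proof}

The second tool compares different values of $\delta$. It uses the M\"obius maps of the matrix ball, whose Jacobian on $\U$ is Hua's Poisson kernel \cite{Hua}.

\begin{lemma}\label{scale}
For $0<\delta\le\delta'\le1$,
\[
A(n,\delta)\le2e^{4n\sqrt{2+\log n}}\,(\delta'/\delta)^{n^2}A(n,\delta').
\]
\end{lemma}

\begin{proof}
Put $J=(\delta'/\delta)^n$ and $T=2\sqrt{2+\log n}$. Choose $a\in(0,1)$ with $(1-a^2)^{-n}=Je^T$, and let
\[
g(x)=(x-aI)(I-ax)^{-1},\qquad j(x)=\frac{(1-a^2)^n}{|\det(I-ax)|^2}.
\]
The map $g$ is a bijection of $\U$, and
\[
g(x)-g(y)=(1-a^2)(I-ax)^{-1}(x-y)(I-ay)^{-1}.
\]
So $g$ multiplies $|\det(x-y)|$ by $\sqrt{j(x)j(y)}$. The same identity for scalars, inserted in the eigenvalue density, gives $\int f(g(x))j(x)^n\,dx=\int f$ for every bounded class function $f$.

We have $j(x)=Je^{T+X(g(x))}$, where $X(y)=\log|\det(I+ay)|^2$. Expand the logarithm and use $\int\Tr y^k\,\overline{\Tr y^{k'}}\,dy=\mathbf 1_{k=k'}\min(k,n)$ for $k,k'\ge1$ \cite{DE}. This gives
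\[
\int X^2=2\sum_{k\ge1}\frac{a^{2k}\min(k,n)}{k^2}\le2(2+\log n).
\]
Thus $|X|\le T$ with probability at least $1/2$. The set $Y=\{J\le j\le Je^{2T}\}$ therefore satisfies $\int_Yj^n\ge1/2$, and its measure is at least $\frac12(Je^{2T})^{-n}$.

If $\Pi\V\ge\delta$, some left translate of $\V$ has at least this fraction of its points in $Y$. Their images under $g$ have diversity product at least $\delta'$.
\end{proof}

The third tool is a quadratic inequality. For a code $\V$ and a function $f$ on $[-1,1]$, write
\[
\langle f\rangle=\frac1{N^2}\sum_{x,y\in\V}\frac1n\sum_jf(\cos\theta_j).
\]
Since $\Tr U$ is a character, $\langle t\rangle\ge0$.

\begin{proposition}\label{quad}
\begin{enumerate}
\item[(i)] Every code satisfies $\langle t^2\rangle\ge1/(2\log_2(2n))$.
\item[(ii)] Along any sequence of codes with $N\to\infty$, $R\to0$ and $\liminf2(\Sigma\V)^2\ge1$,
\[
\langle t^2\rangle\ge\frac{1-o(1)}{2\log_2(1/R)}.
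\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eps=\langle t^2\rangle>0$, and let $\E$ denote averaging over $\V$. We follow the entropy of a random product of codewords. If $\eps$ is small this entropy grows for a long time, while its total growth is limited by the dimension.

\emph{The operators.} Let $\mathcal H=M_{2n}(\C)$, with inner product $(u,v)=\frac1{2n}\Tr u^*v$. In this proof $\|u\|^2=(u,u)$. Put
\[
a_x=\begin{pmatrix}0&x\\x^*&0\end{pmatrix},\qquad
Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad b_x=Za_x.
\]
The operators $L_xu=a_xu$ and $B_xu=b_xub_x^*$ on $\mathcal H$ are self-adjoint unitaries. They anticommute, so $\Tr B_x=0$. Let $B=\E B_x$, and let $\Phi(\rho)=\E L_x\rho L_x$ for operators $\rho$ on $\mathcal H$. Write $[u]$ for the projection onto a unit vector $u$.

The operator $\Phi^k[I]$ is the average of $[w]$ over products $w$ of $k$ independent matrices $a_y$. Hence $\Tr(B_x\Phi^k[I])=(b_x,K^kb_x)$, where $Ku=\E a_yua_y$ is a self-adjoint contraction. By the spectral theorem there is a probability measure $\nu$ on $[-1,1]$ with $\Tr(B\Phi^k[I])=\int v^k\,d\nu(v)$ for all $k\ge0$. Its mean is $1-2\eps$, because
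\[
(b_x,a_yb_xa_y)=-\frac1{2n}\Tr(a_xa_y)^2=-\frac1n\sum_j\cos2\theta_j.
\]
Put $\Phi_s=e^{s(\Phi-1)}$ for $s\ge0$. Jensen's inequality and the bound $ve^{s(v-1)}\ge e^{s(v-1)}-(1-v)$ give
\begin{equation}\label{decay}
\Tr(B\,\Phi_s[I])\ge e^{-2\eps s},\qquad
\Tr(B\,\Phi_s\Phi[I])\ge e^{-2\eps s}-2\eps.
\end{equation}

\emph{Entropy production.} Let $\alpha_s=\Phi_s\alpha_0$ with $\alpha_0$ positive definite, and let $H(s)=-\Tr\alpha_s\log\alpha_s$. Differentiation gives
\[
H'(s)=\E\,\mathcal D(\alpha_s\,\|\,L_x\alpha_sL_x),\qquad
\mathcal D(\alpha\|\alpha')=\Tr\alpha(\log\alpha-\log\alpha').
\]
The relative entropy $\mathcal D$ does not increase under a measurement \cite{Li}. Let $P$ be a projection orthogonal to $P'=L_xPL_x$, and put $q=\Tr\alpha_sP$ and $q'=\Tr\alpha_sP'$. The measurement $(P,P',1-P-P')$ gives
\begin{equation}\label{prod}
\mathcal D(\alpha_s\,\|\,L_x\alpha_sL_x)\ge(q-q')\log\frac q{q'}\ge\psi\Big(\frac{q-q'}c\Big)
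\end{equation}
for every $c\ge\max(1,q+q')$. Here $\psi(m)=m\log\frac{1+m}{1-m}$, and the middle term is read as $0$ if $P=0$. The function $\psi$ is even and convex, and $\int_0^1\psi(m)\,dm/m=2\log2$.

\emph{Proof of (i).} Take $\alpha_0=(1-\eta)[I]+\eta/(4n^2)$ with $0<\eta<1$, and take $P=(1+B_x)/2$ and $c=1$. By \eqref{decay}, \eqref{prod} and convexity, $H'(s)\ge\psi((1-\eta)e^{-2\eps s})$. Also $0\le H\le\log(4n^2)$. Integrating and letting $\eta\to0$ gives $\log(4n^2)\ge(\log2)/\eps$.

\emph{Proof of (ii).} Fix $0<\eta<1/10$ and go far enough along the sequence. We may assume $\eps\le\eta$, since otherwise there is nothing to prove. Write
\[
C=\Phi[I]=\E[a_x]=\sum_kc_k[e_k],
\]
where the $e_k$ are orthonormal and lie in the real span of the $a_x$. They are Hermitian and anticommute with $Z$. Put $D=\log N/(2\log(3/\eta))$. Split $C=C'+C''$, where $C''$ consists of the terms with $c_k>1/D$.

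We first show that $\Tr C''\le2\eta$. The real span $W$ of the $e_k$ occurring in $C''$ has dimension at most $D$. Its unit ball is covered by at most $(3/\eta)^D=\sqrt N$ balls of radius $\eta$. Partition $\V$ into cells according to a ball containing the projection of $a_x$ on $W$. For $x\ne y$ we have $(a_x,a_y)\le1-2(\Sigma\V)^2\le\eta$. So the mean of the $a_x$ in a cell of size $M$ has squared norm at most $\eta+1/M$. The projections of these points have variance at most $\eta^2$. Summing over the cells gives
\[
\Tr C''\le\eta+N^{-1/2}+\eta^2\le2\eta.
\]

We have $Bu=\sum c_kZe_kue_kZ$. Split $B=B'+B''$ in the same way. Then
\begin{equation}\label{split}
\Tr B'^2=4n^2\Tr C'^2\le\frac{4n^2}D,\qquad -Q\le B''\le Q,
\end{equation}
where $Qu=\frac12\sum_{c_k>1/D}c_k(e_k^2u+ue_k^2)$. The second statement follows from $|(u,Ze_kue_kZ)|\le\|e_ku\|\,\|ue_k\|$. For unitary $w$ we have $(w,Qw)=\Tr C''$, so $\Tr(Q\,\Phi_sC)\le2\eta$.

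Now set
\[
\rho_s=\Phi_sC',\qquad \vartheta=\frac{\eta^2e^{-1/\eta}D}{4n^2},\qquad\alpha_s=\rho_s+\vartheta.
\]
By \eqref{decay}, $\Tr B\rho_s\ge e^{-2\eps s}-4\eta$. Fix $s$, and let $r(v)$ count the eigenvalues of $\rho_s$ above $v$. Since $\int_0^\infty r(v)\,dv\le1$, some $v\in[\vartheta,\vartheta e^{1/\eta}]$ satisfies $vr(v)\le\eta$. Write $\rho_s=\sigma+\sigma'$, where $\sigma$ is the spectral part above $v$. Then $\Tr\sigma'^2\le v$ and $0\le\sigma'\le\Phi_sC$. By \eqref{split}, $|\Tr B'\sigma'|\le\eta$ and $|\Tr B''\sigma'|\le2\eta$. Hence
\[
\Tr B\sigma\ge e^{-2\eps s}-7\eta.
\]

Let $P$ project onto the positive eigenspaces of $Y=\sigma-L_x\sigma L_x$. Then $P'$ projects onto the negative eigenspaces, and both have rank at most $r(v)$. Moreover
\[
\Tr\sigma(P-P')=\tfrac12\Tr|Y|\ge\tfrac12\Tr B_xY=\Tr B_x\sigma.
\]
It follows that $q-q'\ge\Tr B_x\sigma-\eta$ and $q+q'\le1+2\eta$. Take $c=1+2\eta$ in \eqref{prod} and average over $x$. We obtain
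\[
H'(s)\ge\psi\big((e^{-2\eps s}-10\eta)_+\big).
\]

Up to a constant independent of $s$, $-H(s)$ is the trace of $(\rho_s+\vartheta)\log(1+\rho_s/\vartheta)-\rho_s$. This operator lies between $0$ and $\rho_s\log(1+\rho_s/\vartheta)$. Since $\rho_0\le1/D$, the total increase of $H$ is at most $\log(1+1/(D\vartheta))$. Therefore
\[
\frac1{2\eps}\int_{10\eta}^1\psi(m-10\eta)\frac{dm}m\le\log\Big(1+\frac1{D\vartheta}\Big)=2\log\frac1R+O_\eta(1).
\]
Pass to the limit along the sequence, and then let $\eta\to0$.
\end{proof}

\section{Analytic bounds of low degree}

Put $d_n=2\log_2(2n)$, and for $0<p<2$ put
\[
\kappa(p)=\int_0^1\frac{s\,ds}{2s+p(1-s)}=\frac{2-p-p\log(2/p)}{(2-p)^2}.
\]
This function decreases from $1/2$ to $1/4$, and $\kappa(1)=1-\log2$.

\begin{theorem}\label{low}
Let $0<\delta<1$, $p=2\delta^2$ and $\kappa=\kappa(p)$. Whenever the denominator is positive,
\begin{equation}\label{new}
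A(n,\delta)\le\frac{p(1+\kappa p)}{p-1+\kappa(p-1)^2+\kappa/d_n}.
\end{equation}
\end{theorem}

For $1<p<1+1/d_n$, this is smaller than the first bound in \eqref{old}. The second bound in \eqref{old} is useful only when $|p-1|<1/(2n)$. For $n\ge17$, \eqref{new} improves it on this whole interval, because there $1+\kappa p<2$, $\kappa>0.3$ and $d_n<0.6n$.

\begin{theorem}\label{zero}
Let $n,N\to\infty$ with $R\to0$. Put $d=2\log_2(1/R)$, and assume $N/d\to\lambda\in[2,\infty]$. Let $p^*$ be the maximum of $2(\Pi\V)^2$ over codes of size $N$ in $\U$. Then
\[
\frac{1+\log2}\lambda-\frac12-o(1)\le d\log p^*\le\frac{2-\log2}\lambda-(1-\log2)+o(1).
\]
If $N$ is even and the maximum is taken over antipodal codes, then $d\log p^*\to\frac1\lambda-\frac12$.
\end{theorem}

The two sides agree at $\lambda=2$. The case $\lambda=\infty$ gives the estimate quoted in the introduction.

\begin{corollary}\label{cor}
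We have
\[
(4+4\log2-o(1))\log_2n\le A(n,1/\sqrt2)\le\frac{4-2\log2}{1-\log2}\log_2(2n),
\]
where the upper bound holds for every $n$.
\end{corollary}

A bound of this order cannot be obtained from Theorem \ref{LP}.

\begin{proposition}\label{barrier}
If $n$ is even and $\delta=1/\sqrt2$, every function $P$ allowed in Theorem \ref{LP} satisfies $P(I)/\int P\ge2n$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{low}]
For $0<u\le2$,
\[
u-p-p\log\frac up=(u-p)^2\int_0^1\frac{s\,ds}{p+s(u-p)}\ge\kappa(u-p)^2.
\]
With $u=1-t$ this reads
\begin{equation}\label{tangent}
f(t):=(t+p-1)+\kappa(t+p-1)^2\le-p\log\frac{1-t}p.
\end{equation}
If $\Pi\V\ge\delta$, then $\sum_jf(\cos\theta_j)\le0$ for distinct codewords, so $\langle f\rangle\le f(1)/N$. The coefficient of $t$ in $f$ is $1+2\kappa(p-1)\ge0$. Proposition \ref{quad}(i) therefore gives $\langle f\rangle\ge f(0)+\kappa/d_n$.
\end{proof}

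\begin{proof}[Proof of Theorem \ref{zero}]
\emph{Construction.} We concatenate square orthogonal designs \cite{TH} with a random outer code. We may enlarge $N$ by at most $3$ and delete points, or antipodal pairs, at the end. So assume $N=2M$ with $M$ odd. Put
\[
k=\lfloor d/2-4\log_2d\rfloor,\qquad L=\lfloor n/2^k\rfloor\ge\lfloor d^4\log_2N\rfloor.
\]
The Clifford generators give a real linear map $\gamma:\R^{2k}\to M_{2^k}(\C)$ with $\gamma(v)^*\gamma(v)=|v|^2I$.

Suppose that $(v_1,\dots,v_N)$ is a random tuple of unit vectors. Suppose also that for all $i\ne j$ the variable $X=\log(1-v_i\cdot v_j)$ satisfies
\[
\E X\ge h,\qquad \E e^{|X|}\le4,
\]
where $h=O(1/d)$. Take $L$ independent copies of the tuple, and let the $j$th codeword be
\[
\gamma(v_j^{(1)})\oplus\dots\oplus\gamma(v_j^{(L)})\oplus e^{2\pi\ii j/N}I_{n-2^kL}.
\]
For two codewords, $\frac1n\sum_j\log(1-\cos\theta_j)$ equals $2^k/n$ times a sum of $L$ independent copies of $X$, up to an error $O(L^{-1}\log N)=O(d^{-4})$ from the last block. By Bernstein's inequality, the mean of these copies is below $h-d^{-3/2}$ with probability at most $e^{-cL/d^3}$, where $c>0$ is absolute. This is eventually less than $N^{-3}$. A union bound gives a code with
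\[
\log\big(2(\Pi\V)^2\big)\ge h-o(1/d).
\]
The code is antipodal if $v_{j+M}=-v_j$ for all $j\le M$. It remains to choose the tuple.

If $\lambda=\infty$, let $v_1,\dots,v_M$ be independent and uniform on the sphere, and put $v_{j+M}=-v_j$. Opposite vectors have $X=\log2$. For other pairs, the inner product $t$ has density proportional to $(1-t^2)^{(2k-3)/2}$, so $\E(1-t^2)^{-1}=(2k-2)/(2k-3)$. By symmetry and Jensen's inequality,
\[
\E X=\tfrac12\E\log(1-t^2)\ge-\frac1{2(2k-3)}=-\frac{1+o(1)}{2d}.
\]
The moment condition follows from $e^{|X|}\le2/(1-t^2)$.

If $\lambda<\infty$, put $k'=\min(k,(M-1)/2)$, so that $2k'\sim d$. For a subset $G$ of $\{1,\dots,(M-1)/2\}$ of size $k'$, let
\[
u_j=k'^{-1/2}\big(e^{2\pi\ii jg/M}\big)_{g\in G}\in\C^{k'}\subset\R^{2k},\qquad1\le j\le M.
\]
Orthogonality of cosines gives $\sum_j(u_i\cdot u_j)^2=M/(2k')\to\lambda/2$. For random $G$ and $i\ne j$, the product $u_i\cdot u_j$ has mean $-1/(M-1)$. By Hoeffding's inequality for sampling without replacement, we can fix $G$ so that all these products are $o(1)$. Then, uniformly in $i$,
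\[
\sum_{j\ne i}\log\big(1-(u_i\cdot u_j)^2\big)=1-\lambda/2+o(1).
\]
A uniformly random ordering of the $N$ vectors $\pm u_j$ has
\[
\E X=\frac{\log2+1-\lambda/2+o(1)}{N-1}.
\]
A uniformly random ordering subject to $v_{j+M}=-v_j$ has $\E X=(1-\lambda/2+o(1))/(N-2)$ for pairs that are not opposite. In both cases $e^{|X|}\le2$. This proves all the lower bounds.

\emph{Upper bounds.} By the construction, optimal codes have $2(\Sigma\V)^2\ge p^*\ge1-o(1)$. So Proposition \ref{quad}(ii) gives $d\langle t^2\rangle\ge1-o(1)$. At $p=1$, inequality \eqref{tangent} says $\log(1-t)\le-t-(1-\log2)t^2$. Summing over distinct pairs and using $\langle t\rangle\ge0$, we get
\[
\Big(1-\frac1N\Big)\log p^*\le\frac{2-\log2}N-(1-\log2)\langle t^2\rangle.
\]
For an antipodal code, sum only over $y\ne\pm x$, and pair $y$ with $-y$. Since $\frac12\log(1-t^2)\le-t^2/2$, we get
\[
\Big(1-\frac2N\Big)\log p^*\le\frac1N-\frac12\langle t^2\rangle.
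\]
Multiplying by $d$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the upper bound take $p=1$ in \eqref{new}. For the lower bound fix $2\le\lambda<2+2\log2$ and take $N=\lfloor2\lambda\log_2n\rfloor$. Then $d\sim2\log_2n$, and Theorem \ref{zero} gives $p^*>1$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{barrier}]
Let $n=2m$ and $J=\operatorname{diag}(\ii I_m,-\ii I_m)$. Both $J$ and $-I$ lie in $S(\delta)$. It is enough to show that every irreducible character satisfies
\[
\Re\big(\chi(I)+\chi(-I)+(2n-2)\chi(J)\big)\ge0,
\]
since the trivial character contributes $2n$. This is clear for powers of the determinant. If $\chi(-I)=-\chi(I)$, then $\chi(J)=0$, because $J$ and $-J$ are conjugate. Otherwise $\chi(-I)=\chi(I)$. So it suffices to prove $|\chi_l(J)|\le\chi_l(I)/(n-1)$ when $l$ is not an interval of integers.

We use Littlewood's factorization; see \cite{Ka}. Evaluate \eqref{weyl} at $(z_1,\dots,z_m,-z_1,\dots,-z_m)$, and take sums and differences of paired columns. The numerator vanishes unless $l$ consists of $m$ even numbers $e_1<\dots<e_m$ and $m$ odd numbers $o_1<\dots<o_m$. In that case it splits into two determinants. Letting all $z_j\to\ii$ gives
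\[
\frac{|\chi_l(J)|}{\chi_l(I)}=\frac{W_0}{W},\qquad W=\prod_{i,j}|e_i-o_j|,
\]
where $W_0$ is the value of $W$ for an interval.

Let $c(t)$ count the pairs $(i,j)$ with $|e_i-o_j|<2t$. Then
\[
\log W=\sum_{t\ge1}(m^2-c(t))\log\frac{2t+1}{2t-1}.
\]
Partition the pairs into the hooks $(k,m),\dots,(k,k),\dots,(m,k)$, for $1\le k\le m$. Along a hook, $e_i-o_j$ increases through odd integers. Thus $c(t)\le\sum_k\min(2t,2(m-k)+1)$, with equality for an interval.

Suppose that equality holds for some $1\le t\le m-1$, and put $k=m-t$. Hook $k$ has $2t+1$ positions and takes all $2t$ odd values in $(-2t,2t)$. After exchanging the roles of $e$ and $o$ if necessary, these occupy its first $2t$ positions. Then $o_k,e_k,\dots,e_{m-1},o_m$ are consecutive integers. Equality on hook $k+1$ gives $e_m-o_{k+1}<2t$, which forces $e_m=o_m+1$. These $2t+2$ integers supply $2t+1$ pairs at distance one, and each earlier hook supplies two more. The total is $n-1$, so $l$ is an interval.

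For any other $l$, each of $c(1),\dots,c(m-1)$ therefore falls short by at least one. Hence $W/W_0\ge\prod_{t<m}\frac{2t+1}{2t-1}=n-1$.
\end{proof}

\section{Analytic bounds of high degree}

We turn to $0<\delta\le1/2$. Put
\[
\beta=\log\frac1{2\delta},\qquad E(\delta)=\limsup_{n\to\infty}\frac1{n^2}\log A(n,\delta),
\]
and let $g(x)=(1+x)\log(1+x)-x\log x$, with $g(0)=0$.

\begin{theorem}\label{high}
\begin{enumerate}
\item[(i)] For all $n\ge2$ and $0<\delta\le1/2$,
\[
A(n,\delta)\le2(2n+2)^{2n}e^{4n\sqrt{2+\log n}}\,(2\delta)^{-n^2}.
\]
\item[(ii)] If $0\le\beta\le1$, then $E(\delta)\le2g\big(3\beta^2/(2\pi^2)\big)$.
\item[(iii)] There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and all $0<\delta\le1/8$,
\[
A(n,\delta)\le(0.392/\delta)^{n^2}.
\]
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) come from one variational bound. Call $\varrho:\R\to[0,1]$ a \emph{profile} if $\int\varrho=1$ and $\int\varrho(\xi)\log(2+|\xi|)\,d\xi<\infty$. It describes the density of the set $l/n$ in \eqref{weyl}. Put
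\[
V(\theta)=-\log|1-e^{\ii\theta}|,\qquad\Omega(v)=\frac1\pi\int_0^{\pi v}V(\theta)\,d\theta.
\]
The function $\Omega$ is concave on $[0,1]$ and vanishes at both ends, so it is nonnegative. Define
\[
\mathcal L(\varrho)=\int\Omega(\varrho(\xi))\,d\xi,\qquad
\mathcal S(\varrho)=\frac32+\iint\log|\xi-\xi'|\,\varrho(\xi)\varrho(\xi')\,d\xi\,d\xi'.
\]

\begin{lemma}\label{profile}
If $\varrho$ is a profile and $0\le\beta<\mathcal L(\varrho)$, then $E(\delta)\le\mathcal S(\varrho)$.
\end{lemma}

\begin{proof}
Truncate $\varrho$, average it over short intervals, restore the lost mass within $[0,2]$, and mix in a little of $\frac12\mathbf 1_{[0,2]}$. This gives step profiles with bounded support and values below $1$. They can be chosen to converge to $\varrho$ almost everywhere and in $L^1(\log(2+|\xi|)d\xi)$. Since they are uniformly bounded, $\mathcal S$ converges. By Fatou's lemma, the strict inequality for $\mathcal L$ eventually holds. We may therefore assume that $\varrho$ takes values $v_b\in(0,1)$ on finitely many disjoint bounded intervals $I_b$, and vanishes elsewhere. Fix $h>0$ and subdivide so that every $|I_b|\le h$.

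Let $Z_b=\mathbb Z\cap nI_b$ and $m_b=|Z_b|$. For large $n$, choose integers $k_b=nv_b|I_b|+O(1)$ with $0\le k_b\le m_b$ and $\sum k_b=n$. The $n$ functions
\[
m_b^{-1/2}\sum_{a\in Z_b}e^{\ii a(\theta-2\pi j/m_b)},\qquad j\in\mathbb Z,\quad-k_b/2\le j<k_b/2,
\]
are orthonormal for $d\theta/2\pi$. Call them $f_1,\dots,f_n$, and put
\[
F(U)=\frac{\det(f_i(\theta_j))}{\det(z_j^{i-1})}.
\]
By \eqref{weyl}, $F$ is a combination of the $\chi_l$ for which $l$ has exactly $k_b$ elements in each $Z_b$. Let $\Lambda$ be this family of sets. It has $e^{O(n)}$ members.

Let $V_r(\theta)=-\log|1-re^{\ii\theta}|$. Use the eigenvalue density and expand the determinants. This gives $\int|F|^2=1$ and
\[
\int|F|^2\log\phi_r=2\sum_i\int_{-\pi}^{\pi}V_r|f_i|^2\,\frac{d\theta}{2\pi}.
\]
Each $|f_i|^2$ is a Fej\'er kernel centred at one of the points $2\pi j/m_b$, and $V_r$ is continuous. For fixed $r$ the right side is therefore $2n(\mathcal L_r+o(1))$, where
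\[
\mathcal L_r=\sum_b\frac{|I_b|}\pi\int_0^{\pi v_b}V_r(\theta)\,d\theta.
\]
By dominated convergence, $\mathcal L_r\to\mathcal L(\varrho)$ as $r\to1$. Fix $r$ with $\mathcal L_r>\beta-\frac12\log r$. By Jensen's inequality, $\int\phi_r|F|^2\ge r^{-n}e^{2n\beta}+1$ for large $n$. Proposition \ref{spectral} and Lemma \ref{kernel} now give
\[
A(n,\delta)\le(1-r)^{-2n}\,|\Lambda|\,\max_{l\in\Lambda}\chi_l(I)^2.
\]

Finally, $n^{-2}\sum_{i\ne j}\log(|i-j|/n)\to-3/2$. So \eqref{weyl} gives, uniformly on $\Lambda$,
\[
\frac1{n^2}\log\chi_l(I)^2\le\frac32+\iint\log(|\xi-\xi'|+2h)\,\varrho(\xi)\varrho(\xi')\,d\xi\,d\xi'+o(1).
\]
Let $n\to\infty$ and then $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
(i) Take $r=1-1/(2n+2)$. Then $r^{-n}\le2$ and $\int\phi_r\ge n+1\ge3$. Proposition \ref{spectral} with $F=1$ gives $A(n,1/2)\le(2n+2)^{2n}$. Apply Lemma \ref{scale} with $\delta'=1/2$.

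(ii) Choose $b$ with $\beta<b<1.1$. The function $w=1+12bV/\pi^2$ is decreasing on $(0,\pi)$. It is positive because $V\ge-\log2$. Let $\pi\varrho(\xi)$ be the length of $\{\theta\in(0,\pi):w(\theta)>2|\xi|\}$. On $(0,\pi)$, the function $V=\sum_{k\ge1}\cos(k\theta)/k$ has mean $0$ and mean square $\pi^2/12$. Fubini's theorem gives
\[
\int\varrho=1,\qquad\mathcal L(\varrho)=b,\qquad\int|\xi|\varrho(\xi)\,d\xi=\frac14+\frac{3b^2}{\pi^2}.
\]

We bound $\mathcal S(\varrho)$ by counting polynomials. Let $Q$ be the quantile function of $\varrho$. Since $\varrho\le1$ is even, $Q(s)-s+\frac12$ is nondecreasing and vanishes at $s=\frac12$. Thus
\[
\int_0^1|Q(s)-s+\tfrac12|\,ds=\int|\xi|\varrho(\xi)\,d\xi-\frac14=\frac{3b^2}{\pi^2}.
\]
The integers $l_i=\lfloor nQ((i-\frac12)/n)\rfloor$ are strictly increasing. All factors in the dimension formula \eqref{weyl} are at least $1$, so Fatou's lemma gives
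\[
\mathcal S(\varrho)=\int_0^1\!\!\int_0^1\log\frac{Q(s)-Q(s')}{s-s'}\,ds\,ds'\le\liminf_{n\to\infty}\frac1{n^2}\log\chi_l(I)^2.
\]
Twist this representation by $\det^{\lfloor n/2\rfloor}$. The absolute values of the entries of its highest weight then sum to $k=(3b^2/\pi^2+o(1))n^2$. Its $\chi_l(I)^2$ matrix coefficients are linearly independent polynomials of degree at most $k$ in the entries of $U$ and $\overline U$; compare \cite[Section 2]{RS}. Hence $\chi_l(I)^2\le\binom{2n^2+k}k$, and $\mathcal S(\varrho)\le2g(3b^2/(2\pi^2))$. Apply Lemma \ref{profile} and let $b\to\beta$.

(iii) Take the Cauchy profile $\varrho(\xi)=(1+\pi^2\xi^2)^{-1}$. The standard integrals for the Cauchy law give
\[
\mathcal S(\varrho)=\frac32+\log\frac2\pi,\qquad-\int\varrho\log\varrho=\log4,\qquad\int\varrho^3=\frac38.
\]
On $(0,\pi]$ we have $V(\theta)>-\log\theta+\theta^2/24$. So $\Omega(v)>v(1-\log\pi v)+\pi^2v^3/72$ for $0<v\le1$, and
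\[
\mathcal L(\varrho)>\beta_0:=1+\log\frac4\pi+\frac{\pi^2}{192}.
\]
Put $\delta_0=\frac12e^{-\beta_0}=0.137\ldots>1/8$. Lemma \ref{profile} gives
\[
\delta_0e^{E(\delta_0)}\le\tfrac14e^{1/2-\pi^2/192}=0.3915\ldots.
\]
Apply Lemma \ref{scale} with $\delta'=\delta_0$. Its extra factor is $e^{o(n^2)}$ and does not depend on $\delta$.
\end{proof}

\section{Numerical bounds}

Table \ref{t1} evaluates the bounds at $\delta=1/\sqrt2$. The last line is the classical code of size $4\log_2n+4$, obtained by placing a cross-polytope in a square orthogonal design \cite{TH}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$n$&16&32&64&256&1024\\\hline
upper bound of \cite{CD}&64&128&256&1024&4096\\\hline
Theorem \ref{LP} cannot go below&32&64&128&512&2048\\\hline
upper bound of Corollary \ref{cor}&42&51&59&76&93\\\hline
known codes&20&24&28&36&44\\\hline
\end{tabular}
\caption{Bounds on $A(n,1/\sqrt2)$.}\label{t1}
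\end{table}

For fixed $\delta\le1/2$ we compare with the Gilbert--Varshamov bound for the diversity sum. The formula of Gross and Witten, proved in \cite{Jo}, states that for $\gamma\ge1$
\[
\lim_{n\to\infty}\frac1{n^2}\log\int e^{\gamma n\Re\Tr U}\,dU=\gamma-\frac34-\frac12\log\gamma.
\]
Take $\gamma=1/(4\delta^2)$. By Markov's inequality, the ball $\{\Re\Tr U>n(1-2\delta^2)\}$ has measure at most $e^{-(\beta+1/4-o(1))n^2}$. A maximal code with $\Sigma\V\ge\delta$ therefore has size at least
\[
e^{(\beta+1/4-o(1))n^2}=\Big(\frac{e^{1/4}/2-o(1)}\delta\Big)^{n^2},\qquad \frac{e^{1/4}}2=0.642\ldots.
\]
No upper bound for the diversity sum can be smaller. Table \ref{t2} compares the exponents. The entry at $\delta=0.2$ comes from the entry at $0.3$ and Lemma \ref{scale}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\delta$&0.5&0.4&0.3&0.2&0.1\\\hline
bounds via $\Sigma\V$ cannot go below&0.250&0.473&0.760&1.166&1.859\\\hline
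upper bound from Theorem \ref{high}&0&0.090&0.337&0.743&1.367\\\hline
\end{tabular}
\caption{Bounds on the exponent $E(\delta)$.}\label{t2}
\end{table}

\section{Conclusions}

The largest codes with diversity product at least $1/\sqrt2$ have size of order $\log n$. At vanishing rate, with $N/\log n\to\infty$, the optimal product falls short of $1/\sqrt2$ by an amount of order $1/\log(1/R)$. For fixed $\delta\le1/2$, the product criterion allows exponentially fewer codewords than the sum criterion.

For codes that are not antipodal, we have not closed the gap between the constants $1-\log2$ and $1/2$ in Theorem \ref{zero}. We have no matching construction for Theorem \ref{high}, and we have not computed $n_0$. The gains concern large $n$, and they do not improve the numerical tables of \cite{CD} for $n=2,3$.

\end{document}
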